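# A Dimension-Free Dichotomy for Gradient-Free Sampling with Scale Mixture Priors and Unimodal Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the number of likelihood evaluations needed to draw from a posterior $\pi$ whose prior $\zeta$ satisfies $\zeta\ge e^{-D}\pi$. Independent proposals guarantee a cost of order $e^D$. We take the prior to be a normal scale mixture whose log scale has a log-concave distribution. We take the likelihood to be unimodal, meaning a positive, strictly decreasing function of a convex function. In this setting, a cost that is polynomial in $D$, uniformly in the dimension, is attainable if and only if the reversed hazard rate of the log scale at its $e^{-D}$ quantile grows at most polynomially. Multivariate $t$ priors satisfy the criterion. For a mixture of $G$ such priors with degrees of freedom between $1$ and $\nu$, we obtain total variation error $\varepsilon$ at a cost polynomial in $D$, $G$, $\nu$ and $\log(1/\varepsilon)$. No gradient, smoothness bound or warm start is used. Normal priors fail the criterion, and so do slash priors, although their tails are as heavy as those of the $t$. The results assume exact evaluations, and the lower bounds hold in sufficiently high dimension.

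**Keywords.** Hypercontractivity; Multivariate $t$ mixtures; Nested sampling; Query complexity; Reversible proposals.

## 1 Introduction

Consider a target distribution $\pi(dx)\propto L(x)\zeta(dx)$ on $\mathbb R^d$, where $\zeta$ is known and $L$ can be evaluated but not differentiated. A standard assumption for such a problem is that

$$\zeta\ge e^{-D}\pi \tag{1}$$

for some $D\ge1$. When $\zeta$ is a prior, (1) says that the maximum of the likelihood is at most $e^D$ times the marginal likelihood. The Metropolis-Hastings sampler with independent proposals from $\zeta$ then converges at rate $(1-e^{-D})^n$ (Mengersen and Tweedie, 1996). This bound involves neither the dimension nor the smoothness of $L$. However, it is exponential in $D$, and so it says little once the data are informative.

Tran, Pitt and Kohn (2013) respond to the low acceptance rates of independent proposals by constructing correlated proposals that are reversible with respect to a mixture of multivariate $t$ distributions. Their experiments show that the correlated steps help. Their convergence theorem rests on a condition of the form (1) for a defensive component, which may be the prior, and the correlated steps do not contribute to its rate. Two questions remain. How much can dependent moves gain under (1), if the guarantee is to stay free of the dimension and of smoothness constants? Does it matter that the reference distribution is a $t$ rather than a normal?

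Some restriction on $L$ is necessary, because otherwise the target can be hidden in one of about $e^D$ cells of equal prior probability. We assume that $L$ is a positive, strictly decreasing function of a convex function. The posterior itself may still be heavy-tailed and multimodal.

The first contribution of the article is an exponential improvement for $t$ mixtures. Suppose that $\zeta$ is a mixture of $G$ multivariate $t$ distributions with degrees of freedom in $[1,\nu]$. For the likelihoods just described, a draw with error $\varepsilon$ needs a number of evaluations that is polynomial in $D$, $G$, $\nu$ and $\log(1/\varepsilon)$, in every dimension. Sections 3 and 4 construct the sampler.

The second contribution is to identify the property of the $t$ that is responsible. Among normal scale mixtures with a log-concave log scale, Theorem 1 in Section 2 gives a necessary and sufficient condition for a cost polynomial in $D$. The condition concerns only the *lower* tail of the scale. The multivariate Laplace distribution satisfies it, although its tails are exponential. The slash distribution violates it, although its tails are polynomial. Section 5 constructs the likelihoods that prove necessity.

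Chatterjee and Diaconis (2018) show that importance sampling typically needs a sample size exponential in the Kullback-Leibler divergence from the proposal. General methods based on convexity, such as that of Lovász and Vempala (2006), avoid this cost but are polynomial in $d$. We use one of them as a subroutine in a space whose dimension does not depend on $d$.

Hairer, Stuart and Vollmer (2014) obtain dimension-free spectral gaps for correlated normal proposals under Lipschitz-type conditions. Andrieu et al. (2024) give explicit bounds for smooth convex potentials. Kim and Rao (2026) obtain a dimension-independent gap under local boundedness and quasiconvexity assumptions. The preprint arXiv:2612.35381 studies dimension-free exact sampling for a normal prior and a Lipschitz log likelihood. These results do not give a cost polynomial in $D$ alone, and Theorem 3 shows that no such bound exists for a normal prior.

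Murray, Adams and MacKay (2010) search the ellipse spanned by the current state and one prior draw. Nishihara, Murray and Adams (2014) extend this to a $t$ reference. Our move spans many prior draws and also updates the scale. Its analysis follows an idea of Klartag and Regev (2011), who use hypercontractivity to show that a random subspace preserves the measure of a set that is not too small.

Skilling (2006) introduces nested sampling, whose number of levels is governed by the information in the data, provided that the constrained prior can be sampled. Within a subspace we use his levels, together with a walk between levels of the kind used by Geyer and Thompson (1995) and Brewer, Pártay and Csányi (2011). Our lower bound uses random polytopes similar to those of Nazarov (2003), placed at many scales at once.

## 2 The sampling framework

### 2.1 Priors, likelihoods and cost

The prior $\zeta$ is the distribution of

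$$X=\mu_K+e^{U}\Sigma_K^{1/2}Y. \tag{2}$$

Here $\mathbb P(K=k)=\omega_k$ for $k=1,\dots,G$, the log scale $U$ has distribution function $F_k$ given $K=k$, and $Y\sim N(0,I_d)$ is independent of $(K,U)$. Throughout, each $F_k$ either has a log-concave density or is a point mass. We write $\zeta_{F,d}$ for the case $G=1$, $\mu_1=0$, $\Sigma_1=I_d$ and $F_1=F$.

**Definition 1 (Steepness of the scale).** If $F$ has a density, define $u_F(D)$ by $F(u_F(D))=e^{-D}$, and let

$$\Lambda_F(D)=\frac{F'(u_F(D))}{F(u_F(D))}.$$

If $F$ is a point mass, let $u_F(D)$ be its atom and let $\Lambda_F(D)=\infty$.

Because $\log F$ is concave, $\Lambda_F$ is nondecreasing and

$$\mathbb P\{U<u_F(D)-t\}\le e^{-t\Lambda_F(D)},\qquad t>0. \tag{3}$$

**Definition 2 (Unimodal likelihood).** The likelihood $L$ is *unimodal* if $L=h\circ\Phi$, where $\Phi:\mathbb R^d\to\mathbb R$ is convex and $h$ is positive and strictly decreasing.

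This includes every positive log-concave likelihood. It also includes the likelihood of a linear model with a multivariate $t$ error vector.

An algorithm knows $\zeta$ and $D$. It may use random numbers and exact real arithmetic, and it learns about $L$ only by evaluating it at adaptively chosen points. It does not know $h$ or $\Phi$. Its cost is the largest number of evaluations it makes. Its error is $\sup_E|\mathbb P(\text{output}\in E)-\pi(E)|$.

Let $N_F(D)$ be the smallest $N$ with the following property. For every $d$, some algorithm of cost at most $N$ has error at most $1/4$ for all unimodal likelihoods that satisfy (1) with $\zeta=\zeta_{F,d}$. The independent sampler gives $N_F(D)=O(e^D)$.

### 2.2 Complexity results

This section states the main results. All proofs are collected in the Appendix.

**Theorem 1 (Dichotomy).** *Suppose that $F$ has a log-concave density or is a point mass. Then $N_F(D)$ is bounded by a polynomial in $D$ if and only if $\Lambda_F(D)$ is bounded by a polynomial in $D$. The same equivalence holds if only positive log-concave likelihoods are allowed.*

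Both directions have quantitative forms.

**Theorem 2 (Upper bound).** *Suppose that $\zeta$ has the form (2), and that each $F_k$ has a log-concave density with standard deviation at most $v$. For $0<\varepsilon<1$, put*

$$H=D+2\log(32/\varepsilon),\qquad \Lambda=\max_k\Lambda_{F_k}(H).$$

*There is an algorithm with error at most $\varepsilon$ for every unimodal likelihood satisfying (1). Its cost is at most $(H+G+\Lambda+v)^C$, where $C$ is an absolute constant.*

**Corollary 1 (Mixtures of $t$ distributions).** *Suppose that $\zeta$ is a mixture of $G$ multivariate $t$ distributions with degrees of freedom in $[1,\nu]$, and that $L$ is unimodal and satisfies (1). Then error $\varepsilon$ is attainable at a cost polynomial in $D$, $G$, $\nu$ and $\log(1/\varepsilon)$. The cost does not depend on the dimension, the weights, the locations or the scale matrices.*

**Corollary 2 (Marginal likelihood).** *Under the assumptions of Theorem 2, $\int L\,d\zeta$ can be estimated to relative error $\varepsilon$, with probability at least $1-\varepsilon$, at a cost polynomial in $H$, $G$, $\Lambda$, $v$ and $1/\varepsilon$.*

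**Theorem 3 (Lower bound).** *There is an absolute constant $N_0$ such that the following holds. Let $N\ge N_0$ be an integer, let $4\le q\le N$ and $1\le D_0\le N$, and put*

$$J=\left\lceil\frac{2\log N}{\log(q/2)}\right\rceil,\qquad M=N^{60J^2},\qquad D=D_0+qJ+2.$$

*Suppose that $\zeta=\zeta_{F,d}$, with $\Lambda_F(D_0)\ge M$ and $d\ge M^2$. Then every algorithm of cost less than $N$ has error greater than $1/2$ for some positive log-concave likelihood satisfying (1).*

Table 1 applies the results to some familiar priors.

| Prior | Scale $S=e^U$ | $\Lambda_F(D)$ | $N_F(D)$ |
|---|---|---|---|
| $t$, with $\nu\ge1$ | $S^2=\nu/\chi^2_\nu$ | at most $4D+2\nu+1$ | polynomial |
| Laplace | $S^2$ exponential | at most $2$ | polynomial |
| Half-Cauchy scale | $S$ half-Cauchy | at most $1$ | polynomial |
| Slash | $\mathbb P(S>s)=s^{-\nu}$, $s\ge1$ | $\nu(e^D-1)$ | at least $e^{cD^{1/3}}$ |
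| Uniform scale | $S$ uniform on $[1,2]$ | at least $e^D$ | at least $e^{cD^{1/3}}$ |
| Normal | $S=1$ | $\infty$ | at least $e^{cD}$ |

Table 1: Worst-case cost for unimodal likelihoods. The lower bounds hold for large $D$, with a constant $c>0$.

## 3 Reversible subspace moves

This section reduces the problem to a dimension that depends only on $D$ and $\varepsilon$. It does not use unimodality.

Write $\xi=(k,u,y)$ for the latent variables in (2), $x(\xi)$ for the corresponding point, and $\zeta^*$ for their distribution. Let $w=d\pi/d\zeta$, which we also regard as a function of $\xi$, and let $\pi^*=w\zeta^*$. Denote by $\gamma_d$ the standard normal distribution on $\mathbb R^d$, and by $\sigma$ the uniform distribution on the unit sphere of $\mathbb R^m$. Let $\Gamma$ be the distribution of a $d\times m$ matrix with independent standard normal entries.

For a probability density $f$ with respect to $\zeta^*$, define

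$$W_f(y)=\mathbb E f(K,U,y),\qquad Z_f(A)=\int W_f(A\theta)\,\sigma(d\theta).$$

Let $\Pi_A$ be the distribution of $(k,u,A\theta)$ when $(k,u,\theta)$ has distribution

$$Z_w(A)^{-1}\,w(k,u,A\theta)\,\omega_kF_k(du)\,\sigma(d\theta). \tag{4}$$

If $Z_w(A)=0$, define $\Pi_A$ with $w$ replaced by $1$.

**Subspace sampling algorithm.**

1. Draw $A_1\sim\Gamma$.
2. For $n=1,2,\dots$
   - (a) Draw $\xi_n=(k_n,u_n,y_n)$ from $\Pi_{A_n}$, and report $x_n=x(\xi_n)$.
   - (b) Form $A_{n+1}$ from the column $y_n$ followed by $m-1$ new independent $N(0,I_d)$ columns.

When $L$ is constant, this update has the form $y'=\rho y+\sqrt{1-\rho^2}\,z$, with $z$ standard normal and a random correlation $\rho=\theta_1$. The same autoregression underlies the reversible $t$ proposal of Tran, Pitt and Kohn (2013), where the label and the scale are held fixed during the move. In (4), the label, the scale, the correlation and the direction are all chosen together using the likelihood.

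**Lemma 1 (Concentration of the normalizing constant).** *Let $H\ge1$, and let $W:\mathbb R^d\to[0,e^H]$ satisfy $\int W\,d\gamma_d=1$. Put $Z(A)=\int W(A\theta)\sigma(d\theta)$, with $A\sim\Gamma$, and $m_0(H)=\lceil(800H)^2\rceil$.*

*(i) We have $\mathbb EZ=1$, and $\operatorname{Var}Z\le8H/\sqrt m$ if $m\ge4H^2$. In particular, $\mathbb E|Z-1|\le1/10$ if $m\ge m_0(H)$.*

*(ii) If $m\ge s\,m_0(H)$ for a positive integer $s$, then $\mathbb P(Z<1/4)\le e^{-s/3}$.*

**Theorem 4 (Convergence of the subspace sampler).** *The transition from $\xi_n$ to $\xi_{n+1}$ is reversible with respect to $\pi^*$. Suppose that (1) holds, that $0<\varepsilon<1$, and that*

$$m\ge\lceil3\log(5/\varepsilon)\rceil\;m_0\big(D+\log(8/\varepsilon)\big).$$

*Then the distribution of $x_n$ is within $\varepsilon+10^{1-n}$ of $\pi$ in total variation, for all $n\ge1$.*

## 4 Sampling within a subspace

It remains to implement step (a). In the variable $a=e^u\theta\in\mathbb R^m$, the point $\mu_k+\Sigma_k^{1/2}Aa$ is affine, so the likelihood remains unimodal. The prior density of $a$ is proportional to $F_k'(\log|a|)/|a|^m$.

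If $m\ge\Lambda_{F_k}(H)$, this density decreases with $|a|$ outside a central ball of probability $e^{-H}$. It can then be approximated by a mixture of uniform distributions on balls, which are convex sets. This is the only place where the condition on the scale is used. For a normal prior, $a$ is confined to a sphere and there is no such approximation.

We use the following known result. It combines the ellipsoidal rounding of Grötschel, Lovász and Schrijver (1988) with the mixing bound for hit-and-run of Lovász and Vempala (2006).

**Convex body sampling.** Suppose that a convex body in $\mathbb R^m$ is given by a membership oracle. Suppose also that it contains a known ball of radius $r$ and lies in the concentric ball of radius $R$. Then a point within total variation distance $\delta$ of the uniform distribution can be generated with a number of oracle calls polynomial in $m$, $\log(R/r)$ and $\log(1/\delta)$.

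**Lemma 2 (Mixtures of balls).** *Let $\upsilon$ be the uniform distribution on the unit ball of $\mathbb R^m$. Let $b_1,\dots,b_I$ be known positive numbers, and let $f_1,\dots,f_I$ be unimodal functions bounded by a possibly unknown number $f_{\max}$. Put $Z_*=\sum_ib_i\int f_i\,d\upsilon$. For every integer $J\ge1$ and every $0<\delta<1$, one can draw $(i,a)$ within total variation distance*

$$\delta+2^{1-J}f_{\max}\sum_ib_i\Big/Z_*$$

*of $Z_*^{-1}b_if_i(a)\upsilon(da)$. The number of evaluations is polynomial in $m$, $I$, $J$ and $\log(1/\delta)$.*

**Lemma 3 (One subspace move).** *Suppose that $L$ is unimodal and satisfies (1), and that each $F_k$ has a log-concave density with standard deviation at most $v$. Let $H\ge2$ and $m\ge\max_k\Lambda_{F_k}(H)$. For every $A$, one can draw within total variation distance*

$$2e^{-H}+15e^{D-H}/Z_w(A)$$

*of $\Pi_A$, at a cost polynomial in $m$, $H$, $G$ and $v$.*

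## 5 Likelihoods that are hard to sample

This section uses the notation and assumptions of Theorem 3. By rescaling $x$, we assume that $u_F(D_0)=0$. Let $\psi(r)=\mathbb P\{N(0,1)>r\}$, and set

$$r_j=N^{11j},\qquad \eta=\frac1{Nr_J},\qquad B=2r_J,\qquad c_j=(4B/\eta)^j .$$

Since $J\le2\log_2N+1$, for large $N$ we have

$$8D\le 8N^2<2B,\qquad M\ge Bc_{J+1}. \tag{5}$$

For $j=1,\dots,J$, let $\mathcal P_j$ be independent Poisson processes on $\mathbb R^d$ with intensities $q\gamma_d/\psi(r_j)$. Each has finitely many points. Define

$$Q(x)=M\left(\frac{|x|}{\sqrt d}-1\right),\qquad V(x)=\max_{j\le J}\ \max_{g\in\mathcal P_j}\ c_j\left(\frac{g\cdot x}{\sqrt d}-r_j\right),$$

where an empty maximum is $-\infty$. Let $L=e^{-\Phi}$, with

$$\Phi=\max\{0,\,2Q,\,Q+V\}=Q+\max\{|Q|,V\}. \tag{6}$$

The function $\Phi$ is finite, nonnegative and convex. Put

$$E=\{x:\Phi(x)\le4D,\ Q(x)\ge-4D\}.$$

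The construction works as follows. A point on the sphere of radius $\sqrt d$ violates $q$ constraints from each $\mathcal P_j$ on average. An evaluation there exposes essentially only the largest violation at the highest violated level. Repairing it requires a move long enough to encounter new constraints at all higher levels, so the work multiplies from level to level. The term $Q$ hides all the constraints away from the sphere. The likelihood is largest inside the sphere, but the steepness of $F$ leaves almost no prior mass well inside it.

**Lemma 4 (Location of the posterior).** *For large $N$, with probability at least $1/2$ the likelihood (6) satisfies (1) and $\pi(E)\ge0.99$.*

**Lemma 5 (Cost of finding the posterior).** *For large $N$, an algorithm of cost less than $N$ returns a point of $E$ with probability at most $6/N$. The probability is over both the algorithm and the processes $\mathcal P_j$.*

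## 6 Discussion

This article determines which normal scale mixtures, within the class with a log-concave log scale, allow unimodal likelihoods to be sampled at a dimension-free cost polynomial in $D$. For $t$ mixtures, dependent moves improve exponentially on the guarantee for independent proposals. For normal priors, the worst-case cost remains exponential. The $t$ distribution is usually chosen for its heavy tails, but the property that matters here is that its scale can be reduced at a moderate cost in prior probability.

The results have three limitations. First, the degree of the polynomial in Theorem 2 is large, and we have not tried to optimize it or the exponents in Table 1. Second, the bound is proved for the subspace sampler with approximate inner draws, and not for the sampler of Tran, Pitt and Kohn (2013). Third, unimodality of $\pi/\zeta$ is natural when $\zeta$ is a prior, but it need not hold when $\zeta$ is fitted to the target. Theorem 4 still applies to a fitted mixture satisfying (1), although step (a) may then be expensive.

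## Appendix

### Proof of Lemma 1

(i) For each unit vector $\theta$, $A\theta$ is standard normal, so $\mathbb EZ=1$. Let $\theta,\theta'$ be independent draws from $\sigma$, and put $R=\theta\cdot\theta'$. Given $\theta$ and $\theta'$, the vectors $A\theta$ and $A\theta'$ are jointly normal with cross-covariance $RI_d$. The two-function form of Gaussian hypercontractivity (Nelson, 1973) gives

$$\mathbb E\{W(A\theta)W(A\theta')\mid\theta,\theta'\}\le\|W\|_{L^{1+|R|}(\gamma_d)}^2 .$$

Negative $R$ is covered by reflecting one argument. Since $\int W^{1+r}d\gamma_d\le e^{Hr}$ for $r\ge0$, it follows that $\mathbb EZ^2\le\mathbb Ee^{2H|R|}$.

We have $\mathbb ER^2=1/m$ and $\mathbb Ee^{tR}\le e^{t^2/(2m)}$. Put $t=2H\le\sqrt m$. The inequality $e^z-1\le ze^z$ and the Cauchy-Schwarz inequality give

$$\operatorname{Var}Z\le t\,(\mathbb ER^2)^{1/2}(\mathbb Ee^{2t|R|})^{1/2}\le\frac{t}{\sqrt m}\sqrt2\,e^{t^2/m}\le\frac{8H}{\sqrt m}.$$

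(ii) We use the averaging argument of Hoeffding (1963). Let $Z_i(A)$ be the analogue of $Z$ computed from the $i$th block of $m_0(H)$ columns of $A$, for $i=1,\dots,s$. If $O$ is a uniformly distributed $m\times m$ orthogonal matrix, then $sZ(A)=\mathbb E_O\sum_iZ_i(AO)$. For fixed $O$, the blocks of $AO$ are independent standard normal matrices. By Jensen's inequality and part (i),

$$\mathbb Ee^{-sZ}\le(\mathbb Ee^{-Z_1})^s\le(e^{-1}+1/10)^s\le2^{-s}.$$

Hence $\mathbb P(Z<1/4)\le e^{s/4}2^{-s}\le e^{-s/3}$. ∎

### Proof of Theorem 4

Both $\Pi_A$ and $Z_f(A)$ are unchanged when $A$ is replaced by $AO$ with $O$ orthogonal. We may therefore multiply each $A_{n+1}$ by an independent uniform $O$. Put $\theta=O^{\mathsf T}e_1$, so that $y_n=A_{n+1}\theta$ after this rotation.

If $\xi_n\sim f\zeta^*$, then $(k_n,u_n,\theta,A_{n+1})$ has distribution

$$f(k,u,A\theta)\,\omega_kF_k(du)\,\sigma(d\theta)\,\Gamma(dA).$$

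In particular, $A_{n+1}\sim Z_f\Gamma$. For $f=w$, the conditional distribution of $\xi_n$ given $A_{n+1}=A$ is $\Pi_A$. The pair $(\xi_n,\xi_{n+1})$ then has distribution $\int(\Pi_A\otimes\Pi_A)Z_w(A)\Gamma(dA)$. This is symmetric, which proves reversibility. It also shows that $\int\Pi_AZ_w(A)\Gamma(dA)=\pi^*$.

Let $H=D+\log(8/\varepsilon)$ and $\mathcal B=\{Z_w(A_1)\ge1/4\}$. Lemma 1(ii) gives $\mathbb P(\mathcal B^c)\le\varepsilon/5$. Conditionally on $\mathcal B$, the distribution of $A_1$ is at most $5Z_w\Gamma$. By induction, conditionally on $\mathcal B$,

$$\mathcal L(A_n)\le5Z_w\Gamma,\qquad \mathcal L(\xi_n)\le5\pi^*\qquad\text{for all }n, \tag{7}$$

where $\mathcal L$ denotes the distribution.

Let $\Delta_n$ be the total variation distance from this conditional distribution of $\xi_n$ to $\pi^*$. The sequence $\Delta_n$ is nonincreasing. Suppose that $\Delta_n\ge\varepsilon/2$, and write the Jordan decomposition as

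$$\mathcal L(\xi_n)-\pi^*=\Delta_n(f_+-f_-)\zeta^*,$$

where $f_+$ and $f_-$ are probability densities. By (7), $f_\pm\le4w/\Delta_n\le e^H$. The next state depends on $\xi_n$ only through $A_{n+1}$, so Lemma 1(i) gives

$$\Delta_{n+1}\le\frac{\Delta_n}2\int|Z_{f_+}-Z_{f_-}|\,d\Gamma\le\frac{\Delta_n}{10}.$$

Thus $\Delta_n\le\max\{10^{1-n},\varepsilon/2\}$. Removing the conditioning adds at most $\varepsilon/5$. ∎

### Proof of Lemma 2

We first describe the algorithm using exact uniform draws from convex sets, and implement these draws at the end. A finite convex function takes each value above its infimum on a set of zero volume. Hence the distribution of $f_i$ under $\upsilon$ has no atom, except possibly at its maximum on the ball.

**Constructing the levels.** For each $i$, start with $\ell_{i0}=0$. Write

$$K_{ij}=\{a:|a|\le1,\ f_i(a)\ge\ell_{ij}\},\qquad p_{ij}=\upsilon(K_{ij}).$$

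Draw an odd number $n$ of independent uniform points from $K_{ij}$, and let $\ell_{i,j+1}$ be the median of their $f_i$ values. Stop, with $J_i=j+1$, if $j+1=J$ or if the median equals the largest sampled value. We call the latter case a tie. All the sets $K_{ij}$ are convex.

Almost surely, a tie implies that $\ell_{i,j+1}$ is the maximum of $f_i$ on the ball. Without a tie, exactly $(n+1)/2$ of the points lie in $K_{i,j+1}$. By the Dvoretzky-Kiefer-Wolfowitz inequality, we can choose $n=O(J^2\log(2IJ/\delta))$ so that the following holds with probability at least $1-\delta/5$. Every step has $p_{i,j+1}\ge p_{ij}/4$, and every step without a tie has

$$\left|\frac{p_{i,j+1}}{p_{ij}}-\frac12\right|\le\frac1{4J}.$$

On this event,

$$\tfrac12\le2^jp_{ij}\le2\qquad(0\le j<J_i). \tag{8}$$

Put $\bar f_i=\min\{f_i,\ell_{iJ_i}\}$ and $\bar Z=\sum_ib_i\int\bar f_i\,d\upsilon$. After a tie, $\bar f_i=f_i$ on the ball. Otherwise $p_{iJ}\le2^{1-J}$. Therefore

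$$0\le Z_*-\bar Z\le2^{1-J}f_{\max}\sum_ib_i . \tag{9}$$

It suffices to sample within $\delta$ of $\bar Z^{-1}b_i\bar f_i\upsilon$.

**Choosing a level.** Consider the following chain on the pairs $(i,j)$ with $0\le j<J_i$.

- With probability $1/2$, draw a uniform point from $K_{ij}$. Move to $(i,j+1)$ if the point lies in $K_{i,j+1}$ and $j+1<J_i$.
- With probability $1/4$, move to $(i,j-1)$ if $j\ge1$. If $j=0$, move instead to $(i',0)$, with $i'$ uniform on $\{1,\dots,I\}$.
- In all other cases, stay.

Detailed balance holds for the probabilities $2^jp_{ij}/S$, where $S=\sum_{i,j}2^jp_{ij}\le2IJ$. By (8), these probabilities are at least $1/(4IJ)$. The chain is connected, each allowed move has probability at least $1/(8I)$, and the holding probability is at least $1/4$. By Cheeger's inequality, it reaches any accuracy $\delta'$ in a number of steps polynomial in $I$, $J$ and $\log(1/\delta')$.

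**Rejection step.** Let $M_*=\max_{i,\,j<J_i}b_i2^{-j}\ell_{i,j+1}$. Draw $(i,j)$ from the stationary distribution and $a$ uniformly from $K_{ij}$. Accept $(i,a)$ with probability

$$b_i2^{-j}\big(\min\{f_i(a),\ell_{i,j+1}\}-\ell_{ij}\big)/M_* .$$

On the unit ball,

$$\sum_{j<J_i}1_{K_{ij}}(a)\big(\min\{f_i(a),\ell_{i,j+1}\}-\ell_{ij}\big)=\bar f_i(a).$$

The accepted part of a trial therefore has measure

$$\frac{b_i\bar f_i(a)\,\upsilon(da)}{M_*S}, \tag{10}$$

which has the required shape. For every $(i,j)$ we have $\bar Z\ge b_i\ell_{i,j+1}p_{i,j+1}\ge b_i2^{-j}\ell_{i,j+1}/8$. Hence the acceptance probability is at least $1/(16IJ)$.

Limit the number of trials to $\lceil16IJ\log(5/\delta)\rceil$, which adds at most $\delta/5$ to the error. Run the level chain afresh for each trial, for long enough that its total contribution to the error is at most $\delta/5$.

**Implementing the uniform draws.** The set $K_{i0}$ is the unit ball. For $1\le j+1<J_i$, take as the centre of $K_{i,j+1}$ a point with the largest $f_i$ value among the $n$ points that defined it.

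A convex subset of the unit ball has surface area at most that of the ball. Its points within distance $r$ of its boundary therefore have $\upsilon$-measure at most $mr$. Now fix an ordered pair among the $n$ points. Consider the event that the second point lies in the superlevel set determined by the first, and within $r$ of its boundary. When (8) holds at level $j$, this event has probability at most $mr/p_{ij}\le2^{J+1}mr$.

Take $r=\delta/(5IJn^22^{J+1}m)$. By a union bound, apart from an additional event of probability $\delta/5$, every set that we need contains the ball of radius $r$ about its centre. It also lies in the concentric ball of radius $2$. Convex body sampling applies, with one evaluation for each membership query, and $\log(1/r)$ is polynomial.

There are polynomially many draws, so we can choose their accuracy to make their total error at most $\delta/5$. Each call is stopped at its prescribed time, so the bound on the number of evaluations holds on every run. The five errors sum to at most $\delta$, and (9) completes the proof. ∎

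### Proof of Lemma 3

Put $a=e^u\theta$. Sampling from (4) is equivalent to sampling $(k,a)$ from the normalization of

$$\omega_k\,p_k(|a|)\,w(\mu_k+\Sigma_k^{1/2}Aa)\,da,\qquad p_k(r)=\frac{F_k'(\log r)}{s_mr^m}, \tag{11}$$

where $s_m$ is the area of the unit sphere in $\mathbb R^m$. The total mass of (11) is $Z=Z_w(A)$. We may assume that $Z\ge6e^{D-H}$, because otherwise the stated error exceeds one.

**Approximating the radial density.** Fix $k$ and omit it from the notation. Let $u_-$ and $u_+$ be the $e^{-H}$ and $1-e^{-H}$ quantiles of $F$. Put $r_\pm=e^{u_\pm}$ and $T=u_+-u_-$. A log-concave variable with standard deviation at most $v$ satisfies $\mathbb P(|U-\mathbb EU|>tv)\le e^{1-t}$ (Lovász and Vempala, 2007). Hence $T\le2v(H+1)$.

Let $\alpha$ be the right derivative of $\log F'$ at $u_-$. If $\alpha>0$, concavity gives $F'(u)\le F'(u_-)e^{\alpha(u-u_-)}$. Integrating over $u\le u_-$ shows that $\alpha\le\Lambda_F(H)\le m$. Thus $\alpha\le m$ in all cases, and $p$ is nonincreasing on $[r_-,\infty)$. Define

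$$\bar p(r)=p(\max\{r,r_-\})\,1\{r\le r_+\}.$$

The integral of $\bar p(|a|)$ over $|a|\le r_-$ is $F'(u_-)/m\le e^{-H}$. It follows that

$$\int|\bar p(|a|)-p(|a|)|\,da\le3e^{-H}. \tag{12}$$

Replacing each $p_k$ by $\bar p_k$ therefore changes the normalization of (11) by at most $3e^{D-H}/Z$ in total variation.

Because $\log(1-F)$ is concave, the hazard rate at $u_+$ is at least $\{H+\log(1-e^{-H})\}/T\ge1/T$. So $F'(u_+)\ge e^{-H}/T$, and

$$p(r_-)/p(r_+)\le mTe^{mT}\le e^{2mT}.$$

Round each positive value of $\bar p$ up to the nearest number of the form $2^{-i}p(r_-)$, and call the result $\tilde p$. Then $\bar p\le\tilde p\le2\bar p$. Up to a null set, $\tilde p(|a|)$ is a positive combination of at most $1+3mT$ indicators of centred balls.

**Applying Lemma 2.** After each ball is rescaled, (11) with $\tilde p_k$ in place of $p_k$ has the form in Lemma 2. The number of terms is at most $G\{1+6mv(H+1)\}$. Moreover, $\sum_ib_i\le3$, $f_{\max}\le e^D$ and $Z_*\ge Z/2$. The algorithm of Lemma 2 is unchanged if all the $f_i$ are multiplied by a constant, so it can use $L$ in place of $w$.

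Apply it with $J=\lceil3H\rceil$ and $\delta=e^{-2H}$. Each draw then has error at most $e^{-2H}(1+12e^D/Z)$. Retain the draw with probability $\bar p_k/\tilde p_k\ge1/2$, and make at most $\lceil2H\rceil$ attempts. Since $\lceil2H\rceil e^{-2H}\le e^{-H}$, the total error is at most

$$\frac{3e^{D-H}}Z+e^{-H}+e^{-H}\left(1+\frac{12e^D}Z\right),$$

which is the stated bound. ∎

### Proof of Theorem 2

Take the smallest $m\ge\Lambda$ allowed by Theorem 4 with accuracy $\varepsilon/4$. Run $n=\lceil1+\log_{10}(4/\varepsilon)\rceil$ steps. The exact subspace sampler then has error at most $\varepsilon/2$.

Implement each step by Lemma 3, and couple the implemented and exact samplers until they first differ. The event $\mathcal B$ in the proof of Theorem 4 fails with probability at most $\varepsilon/20$. Conditionally on $\mathcal B$, (7) bounds the probability of a difference by

$$n\big(2e^{-H}+75e^{D-H}\big)\le\frac3\varepsilon\cdot77\cdot\frac{\varepsilon^2}{1024}<\frac\varepsilon4 .$$

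The total error is less than $\varepsilon$. Since $n=O(H)$ and $m=O(H^3+\Lambda)$, the cost has the stated form. ∎

### Proof of Corollary 1

For a $t$ component with $\nu\ge1$ degrees of freedom, $U=-\frac12\log(\chi^2_\nu/\nu)$. Its density is proportional to $\exp(-\nu u-\nu e^{-2u}/2)$, which is log-concave. Its variance is $\frac14\sum_{i\ge0}(i+\nu/2)^{-2}\le\pi^2/8$.

Let $z$ be the upper $e^{-H}$ quantile of $\chi^2_\nu$. From $\mathbb Ee^{\chi_\nu^2/4}=2^{\nu/2}$ we obtain $z\le4H+2\nu$. For $t\ge0$, the ratio of the $\chi^2_\nu$ density at $z+t$ to its value at $z$ is at least $\exp\{-t/2-t/(2z)\}$. The hazard rate at $z$ is therefore at most $1/2+1/(2z)$. By a change of variable, $\Lambda_F(H)$ is $2z$ times this hazard rate. Hence $\Lambda_F(H)\le4H+2\nu+1$, and Theorem 2 applies. ∎

### Proof of Corollary 2

Draw a single $A\sim\Gamma$, with $m\ge\Lambda$ and $m\ge C'H^2/\varepsilon^6$ for a large constant $C'$. By Lemma 1(i) and Chebyshev's inequality, $|Z_w(A)-1|\le\varepsilon/4$ with probability at least $1-\varepsilon/2$.

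Construct the levels as in the proof of Lemma 3, using the values of $L$. Let $\alpha_1$ be the probability that a trial in (10) is accepted and then retained. Let $\alpha_0=I/S$ be the stationary probability that $j=0$. By (9), (10) and (12),

$$\left|\frac{M_*I\alpha_1/\alpha_0}{\int L\,d\zeta}-Z_w(A)\right|\le9e^{D-H}\le\frac{\varepsilon}{100}.$$

The numbers $M_*$ and $I$ are known, while $\alpha_1\ge1/(32IJ)$ and $\alpha_0\ge1/(2J)$. Empirical frequencies from polynomially many trials estimate both probabilities to relative error $\varepsilon/8$, with failure probability at most $\varepsilon/4$. The failures in constructing the levels and implementing the draws can be kept below $\varepsilon/4$ in total, as in Lemma 2. Substituting the two estimates in $M_*I\alpha_1/\alpha_0$ gives the result. ∎

### Proof of Lemma 4

Call a unit vector $a\in\mathbb R^d$ *free* if $g\cdot a\le r_j$ for all $j$ and all $g\in\mathcal P_j$. Let $\tau$ be the uniform measure of the set of free vectors. Then $\mathbb E\tau=e^{-qJ}$.

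If $a\cdot a'\le1/2$, then $|a+a'|^2\le3$, and so

$$\gamma_d\{g:g\cdot a>r,\ g\cdot a'>r\}\le\psi(2r/\sqrt3)\le\psi(r)e^{-r^2/7}.$$

Two independent uniform unit vectors have inner product above $1/2$ with probability at most $e^{-d/8}$. Therefore

$$\frac{\mathbb E\tau^2}{(\mathbb E\tau)^2}\le\exp\big(qJe^{-r_1^2/7}\big)+e^{qJ-d/8},$$

which tends to one as $N\to\infty$. For large $N$, Chebyshev's inequality gives $\tau\ge e^{-qJ}/2$ with probability at least $1/2$. Assume that this event occurs.

If $|x|\le\sqrt d$ and the direction of $x$ is free, then $\Phi(x)=0$. Under $\zeta$, the direction is uniform and independent of the length. Also,

$$\zeta(|x|\le\sqrt d)\ge\mathbb P(U\le0)\,\mathbb P(|Y|^2\le d)\ge e^{-D_0}/2 .$$

Thus $\int L\,d\zeta\ge e^{-D_0-qJ}/4\ge e^{-D}$. Since $L\le1$, condition (1) holds and $\pi(\Phi>4D)\le e^{-3D}$.

The event $Q<-4D$ implies that $U<-2D/M$ or $|Y|<\sqrt d\,(1-2D/M)$. By (3), the first event has prior probability at most $e^{-2D}$. For the second, use the bound $\mathbb P(|Y|\le\sqrt d-t)\le e^{-t^2/4}$ with $t=2D\sqrt d/M\ge2D$. This also gives at most $e^{-2D}$. Hence $\pi(E^c)\le e^{-3D}+2e^{-D}\le0.01$, because $D\ge7$. ∎

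### Proof of Lemma 5

By conditioning on its random numbers, we may assume that the algorithm is deterministic. We count its output as a final query, and pad the sequence so that there are exactly $N$ queries.

**Reduction to $N$ dimensions.** Choose orthonormal vectors $e_1,\dots,e_N$ successively, so that the $n$th query lies in the span of $e_1,\dots,e_n$ and $e_n$ is determined by the earlier answers. Those answers depend on the Poisson points only through their coordinates along $e_1,\dots,e_{n-1}$. Given the numbers of points and these coordinates, the coordinates along $e_n$ are independent standard normals.

The projected points therefore form independent Poisson processes on $\mathbb R^N$ with intensities $q\gamma_N/\psi(r_j)$. The coordinates of each query are functions of the earlier answers. From now on we work in $\mathbb R^N$.

Delete from level $j$ all points with $|g|^2>r_j^2+N^2$. We have $\mathbb P(\chi_N^2>z)\le z^{N/2}e^{-z/2}$ for $z\ge N\ge3$, and $\psi(r)\ge e^{-r^2/2}/(6r)$ for $r\ge1$. The expected number of points deleted from level $j$ is thus at most

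$$6qr_j(2r_j^2)^{N/2}e^{-N^2/2}\le e^{-N}$$

for large $N$, since $\log r_J=O(\log^2N)$. The deletion changes any probability by at most $Je^{-N}$.

Write $\lambda_j$ for the intensity after deletion. Every $g$ in its support has $|g|\le B$. By expanding the square, for such $g$ and every unit vector $a$,

$$g\cdot a\ge r_j-\eta\quad\text{implies}\quad|g-r_ja|\le2N . \tag{13}$$

**A more informative oracle.** Write a query as $x=s\sqrt d\,a$, with $s\ge0$ and $|a|=1$. Scan the levels in the order $j=J,J-1,\dots,1$. At level $j$, let

$$t=\max\Big\{r_j-\eta,\ \max_{g\in\mathcal P_j}g\cdot a\Big\},$$

and reveal the points of $\mathcal P_j$ with $g\cdot a=t$, if there are any. If $t>r_j+\eta$, stop. Otherwise the query *passes* level $j$ and the scan continues.

The revealed information determines $\Phi(x)$. To see this, suppose first that $|s-1|\ge\eta/(2B)$. Then $s\le(4B/\eta)|s-1|$, and (5) gives $V(x)\le c_JBs\le|Q(x)|$. So $\Phi=Q+|Q|$, which is known.

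Suppose next that $|s-1|<\eta/(2B)$. Then $s\,g\cdot a$ is within $\eta/2$ of $g\cdot a$ for every point $g$. A scanned level with no revealed point makes a negative contribution to $V$, which does not affect (6). The contributions of the other scanned levels are known. If the scan stops at level $j$, that level contributes more than $c_j\eta/2=2Bc_{j-1}$. This exceeds the contribution of every lower level.

If $x\in E$, then $|Q(x)|\le4D$. By (5), the second case applies. Moreover, $V(x)\le8D<2B$, so the scan does not stop. It is therefore enough to bound the probability that some query passes level $1$.

**The law of a scan.** We say that a scan of level $j$ *examines* the half-space $\{g:g\cdot a\ge t\}$. The scan can be carried out by lowering a threshold until it meets a point or reaches $r_j-\eta$. By the memoryless property, given all that has been revealed, the process outside the examined region remains Poisson with intensity $\lambda_j$.

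Before a scan, let $t_0$ be the maximum of $r_j-\eta$ and the values $g\cdot a$ for the known points of level $j$. Let $\kappa$ be the $\lambda_j$-measure of the unexamined part of $\{g:g\cdot a\ge t_0\}$. The newly examined measure is the minimum of $\kappa$ and a standard exponential variable. One new point is revealed exactly when that variable is less than $\kappa$. The new measure and the number of new points thus have the same conditional mean, $1-e^{-\kappa}$.

Let $m_j$ be the number of distinct points revealed at level $j$ during the whole run. Summing over the scans gives

$$\mathbb Em_j=\mathbb E\,\lambda_j(\text{region examined at level }j). \tag{14}$$

**Counting cells.** For $j=1,\dots,J+1$, partition $\mathbb R^N$ into cubes of side $N^5/r_j$, called $j$-cells. Each grid has a uniform random shift, independent of the run. For $j\le J$, let $n_j$ be the number of $j$-cells that contain the direction of a query passing level $j$. Let $n_{J+1}\le N$ be the number of $(J+1)$-cells that contain the direction of any query. We show that

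$$\frac q2\left(\mathbb En_j-\frac1N\right)\le\mathbb Em_j\le\mathbb En_{j+1}+\frac1N,\qquad 1\le j\le J. \tag{15}$$

For the first inequality, call two query directions a *split pair* if they are within distance $4N/r_j$ and lie in different $j$-cells. A pair at that distance is separated by the grid with probability at most $4N^{3/2}/N^5$. The expected number of split pairs is therefore at most $2N^{-3/2}\le1/N$.

Choose one passing direction from each of the $n_j$ cells, and discard one member of every split pair among them. The remaining directions are more than $4N/r_j$ apart. By (13), their half-spaces $\{g:g\cdot a>r_j+\eta\}$ are disjoint on the support of $\lambda_j$. Each has been examined, because its query passed. Each has $\lambda_j$-measure at least

$$q\,\frac{\psi(r_j+\eta)}{\psi(r_j)}-e^{-N}\ge q(1-2r_j\eta)-e^{-N}\ge\frac q2 .$$

The first inequality in (15) now follows from (14).

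For the second inequality, note that the queries that scan level $j$ occupy exactly $n_{j+1}$ of the $(j+1)$-cells. The first such query in each cell reveals at most one new point. Consider a later one, with direction $a$. Let $a'$ be an earlier direction in the same cell whose scan of level $j$ ended at threshold $t'$. Then $h=|a-a'|\le N^{-5}/r_j$.

Suppose that $g$ is in the support of $\lambda_j$, and that $g\cdot a$ or $g\cdot a'$ is at least $r_j-\eta$. By (13),

$$|g\cdot(a-a')|\le2Nh+r_jh^2/2\le b,\qquad\text{where } b=3N^{-4}/r_j .$$

Applying this to a point revealed at $a'$ shows that $t_0\ge t'-b$. If no point was revealed there, then $t'=r_j-\eta\le t_0$ and the same bound holds. Every unexamined $g$ in the support with $g\cdot a\ge t_0$ therefore lies in the slab

$$t'-2b\le g\cdot a'<t'.$$

Here $t'\ge r_j-\eta$ and $r_j(\eta+2b)\le1$. On this interval the standard normal density is at most $2er_j\psi(r_j)$. Hence $\kappa\le4eqbr_j\le33N^{-3}$. Summing over at most $N$ queries proves the second inequality in (15) for $N\ge33$.

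Since $q\ge4$, (15) gives $\mathbb En_j\le(2/q)\mathbb En_{j+1}+2/N$. The definition of $J$ gives $(2/q)^J\le N^{-2}$. Therefore

$$\mathbb En_1\le N(2/q)^J+4/N\le5/N .$$

The output lies in $E$ with probability at most $5/N+Je^{-N}\le6/N$. ∎

### Proof of Theorem 3

Condition on the event in Lemma 4. By Lemma 5, the output then lies in $E$ with probability at most $12/N$. Hence there is a realization of the likelihood that satisfies (1), has $\pi(E)\ge0.99$, and for which the output lies in $E$ with probability at most $12/N$. For large $N$, the error exceeds $1/2$. ∎

### Proof of Theorem 1

If $\Lambda_F$ is polynomially bounded, then $F$ has a log-concave density, and so it has a finite variance. Theorem 2 with $\varepsilon=1/4$ shows that $N_F$ is polynomially bounded.

Conversely, suppose that $\Lambda_F$ is not polynomially bounded, and fix a positive integer $k$. By monotonicity, there are arbitrarily large integers $D_0$ with $\Lambda_F(D_0)\ge D_0^{540k^3}$. Apply Theorem 3 with $q=D_0$ and $N=D_0^k$. For large $D_0$ we have $J\le3k$. It follows that $M\le D_0^{540k^3}$ and $D\le(3k+3)D_0$. Since $N_F$ is nondecreasing,

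$$N_F\big((3k+3)D_0\big)\ge D_0^k$$

for arbitrarily large $D_0$. As $k$ is arbitrary, $N_F$ is not polynomially bounded. The likelihoods in Theorem 3 are positive and log-concave, so the equivalence also holds for that smaller class. ∎

### Verification of Table 1

The first row is covered by the proof of Corollary 1. In the next two rows, $F'(u)$ is proportional to $\exp(2u-e^{2u})$ and to $1/\cosh u$, up to a shift. Both are log-concave, and their logarithmic derivatives are at most $2$ and $1$. A bound $(\log F')'\le\alpha$ on the whole line implies $F'/F\le\alpha$, which gives these entries.

For the slash prior, $U$ is exponential with rate $\nu$. For the uniform scale, $F'(u)=e^u$ on $[0,\log2]$. The values of $\Lambda_F$ follow directly. In both cases, apply Theorem 3 with $q=4$, $D_0=D/2$ and $N=\lceil e^{cD^{1/3}}\rceil$. For small $c$ and large $D$, we have $M\le\Lambda_F(D_0)$ and $D_0+4J+2\le D$.

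For the normal prior, take $q=4$, $D_0=1$ and $N=\lceil e^{D/13}\rceil$. Then $D_0+4J+2\le D$ for large $D$, and Theorem 3 applies because $\Lambda_F=\infty$. ∎
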